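# Filtering from an exact simulator: the error $\log r/\sqrt r$, and its optimality for vector observations

Claude

*Autonomous unpublished manuscript*

**Summary**

Some components of a Markov process are observed without noise at a fixed number of times. The process is accessible only through an exact simulator, which can be started at any point and run for any duration $t\le1$. We construct a branching particle system which computes the filter of a bounded Hölder function with error $O(\log r/\sqrt r)$, using about $r$ simulations per observation. This holds in every observation dimension $q$, whereas the kernel method of Del Moral and Jacod has error $r^{-2/(4+q)}$. The result covers diffusions with bounded Lipschitz coefficients whose observed part is uniformly elliptic. The hidden part may be degenerate, infinite-dimensional or discontinuous. We prove a central limit theorem with an explicit variance. For $q\ge2$ we show that no algorithm based on simulation has a better worst-case rate, even on a class of uniformly elliptic diffusions with $C^s$ coefficients, and that algorithms which only simulate whole observation intervals lose a power of $r$.

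**Keywords:** Filtering, Diffusion processes, Branching particle systems, Simulation-based inference, Minimax rates

**A.M.S. Classification:** 60G35, 60F05, 65C35, 62C20

## 1 Introduction

Del Moral, Jacod and Protter [7] and Del Moral and Jacod [6] asked what it costs to compute a filter when the transition probabilities can be simulated but not evaluated. Their hidden process solves

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad \mathcal L(X_0)=\mu,\tag{1.1}$$

and the quantity of interest is $\pi_Nf=E(f(X_N)\mid Y_1=y_1,\dots,Y_N=y_N)$, for a fixed sequence of observations in $\mathbb R^q$. They distinguish three kinds of observations.

**Case A:** $Y_k$ is a function of $X_k$ and of a noise, with a known conditional density.

**Case B:** $Y_k$ is the value at time $k$ of the process

$$dY_t=h(X_t)dt+\sigma dW'_t,\qquad Y_0=0.\tag{1.2}$$

**Case C:** $Y_k$ is the value at time $k$ of the process

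$$dY_t=a'(X_t,Y_t)dt+b'(X_t,Y_t)dW'_t,\qquad Y_0=0.\tag{1.3}$$

In Case C there is no likelihood with which to weight the particles, and one has to condition on a null event. The same happens in Cases A and B when the noise vanishes. In [6] the particles are weighted by a kernel centered at $y_k$. Even with exact simulation, the error after $r$ simulated variables is then of order $r^{-2/(4+q)}$. This is also the rate of approximate Bayesian computation [2].

We determine the best rate that simulation can give. The simulator is assumed exact, and it may be run from any point for any duration $t\le1$. The number $N$ is fixed and $f$ is bounded and Hölder. We prove the following.

* **An error of order $\log r/\sqrt r$ is achievable for every $q$** (Theorem 5.1). The main assumption is that $Y$ is approximately Gaussian over short times. It holds in Case C when the coefficients are bounded and Lipschitz and $b'b'^*$ is uniformly elliptic, with no non-degeneracy condition on $X$. Under the conditions of Section 6 it also holds in Case A without noise and in Case B with singular $\sigma$. One algorithm serves in all these cases, and it never evaluates a coefficient.

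* **The normalized error is asymptotically centered Gaussian** (Theorem 5.1). Its variance is a constant times that of an ideal particle filter which performs each Bayes update exactly. For uniformly elliptic diffusions and Lipschitz $f$, this constant depends only on $q$ and is $O(q^4)$ (Corollary 6.2).

* **For $q\ge2$ the logarithm cannot be removed** (Theorem 7.1). The lower bound holds in the worst case over elliptic diffusions with $C^s$ coefficients, for any finite $s\ge3$. It applies to all adaptive algorithms which see the model only through the simulator. If the simulator is only run over whole intervals, as in Case C of [6], the error is at least of order $(r\log^2r)^{-s/(2s+2)}$.

The algorithm is built from known ideas. Selecting particles at intermediate times by means of a guide function was proposed for this problem by Del Moral and Murray [8], who end with a small ball or an Euler density. It was developed by Park and Ionides [15], who also build guides by simulation. Their error bounds require an observation density and assumptions on the quality of the guide. Our guide is a heavy-tailed form of Wood's synthetic likelihood [19], and branching particle filters are studied in [5]. A squared logarithmic cost is familiar from idealized multilevel splitting [4], and splitting was applied to approximate Bayesian computation in [16], by acting on the random inputs of the simulator. What we add is an analysis with a diverging number of levels, under assumptions on the model alone, together with the matching lower bound.

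Methods which use the coefficients are not subject to this lower bound. They include the random weight filters of [9], the multilevel bridge method of [18], and the exact samplers of Blanchet, Jin and Liu [3] for uniformly elliptic diffusions and their bridges.

Section 2 describes the procedure and the general hypotheses. Section 3 contains a local limit theorem. It develops the idea of freezing the coefficients near the terminal time [10, 17], which we apply at all scales, as in a parametrix expansion. Section 4 studies one tree, and Section 5 proves the error bound and the CLT. Section 6 treats Cases A, B and C, and Section 7 proves the lower bounds.

## 2 A branching procedure in a general case

**1)** Let $E$ be a complete separable metric space whose distance is bounded by $1$. Let $Z=(X,Y)$ be a homogeneous Markov process on $E\times\mathbb R^q$ with Borel transition kernels $P_t$, and with $\mathcal L(X_0)=\mu$ and $Y_0=y_0=0$. A *call* $(z,t)$, where $0<t\le1$, returns a new independent variable with law $P_t(z,\cdot)$. We can also draw from $\mu$.

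For $0<\gamma\le1$, $\mathcal C_\gamma$ is the space of bounded $\gamma$-Hölder functions, and $\|f\|_\gamma$ is the sum of the supremum norm and the Hölder seminorm. We set $\mathcal C=\bigcup_\gamma\mathcal C_\gamma$. The norm of a matrix is its operator norm. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$, and $\phi_t=\phi_{tI}$, $\phi=\phi_1$. For a function $F$ on $\mathbb R^q$ and an invertible matrix $S$ we write

$$F^S(u)=|\det S|^{-1}F(S^{-1}u).$$

Fix $\theta\in(0,1)$ and set $Z^j=(X^j,Y^j)=Z_{1-\theta^j}$ for $j\ge0$. We write $E_z$ for the expectation when $Z_0=z$. We write $E_j$ for the conditional expectation given $Z^0,\dots,Z^j$, computed from the kernels $P_t$. Bounds on $E_j$ are understood to hold for all values of the conditioning variables.

**Hypothesis (H1):** There are $\alpha>0$, an invertible $q\times q$ matrix $\Lambda$ with $\lambda:=|\Lambda|\le\theta^\alpha$, and Borel functions $M_j=M_j(Z^j)\in\mathbb R^q$ and $S_j=S_j(Z^j)\in GL_q(\mathbb R)$, such that the variables

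$$\xi_j=S_j^{-1}(Y_1-M_j),\qquad \zeta_j=S_j^{-1}(M_{j+1}-M_j),\qquad A_j=S_j^{-1}S_{j+1}$$

have the following properties, with constants independent of $j$.

a) $S_0^{-1}$, $A_j$ and $A_j^{-1}$ are bounded, $\sup|S_j|\to0$, and $E_j|\xi_j|^n\le C_n$ for all $n$.

b) Given $Z^j$, one can couple $Z^{j+1}$ with a variable $\eta_j$ of law $\mathcal N(0,I-\Lambda\Lambda^*)$ so that
$$E_j\big(|A_j-\Lambda|^2+|\zeta_j-\eta_j|^2\big)\le C\theta^{2\alpha j}.$$

c) $E_z\big(\mathrm{dist}(X_t,X_0)^2\big)\le Ct^{2\alpha}$ for all $z$ and all $t\le1$.

**Hypothesis (H2):** $\|P_1F\|_1\le C\|F\|_1$ for all bounded Lipschitz functions $F$ on $E\times\mathbb R^q$.

Thus $M_j$ predicts $Y_1$, and $S_j$ is the scale of the prediction error. In Case C we will take $M_j=Y^j$ and $S_j=\theta^{j/2}(b'b'^*)^{1/2}(Z^j)$. The algorithm does not know $M_j$ or $S_j$.

**2)** Theorem 3.3 below constructs a bounded kernel $H$ such that $P_1(z;dx,dy)=H(z,y;dx)\,dy$, and such that $Hf(z,y)$ is Hölder for $f\in\mathcal C$. For the given observations we set

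$$H_kf(x)=Hf\big((x,y_{k-1}),y_k\big),\qquad H_{k,l}=H_{k+1}\cdots H_l,\qquad H_{k,k}=I,$$

$$\pi_0=\mu,\qquad \beta_k=\pi_{k-1}H_k1,\qquad \pi_kf=\pi_{k-1}H_kf/\beta_k .\tag{2.1}$$

By the Markov property, $\beta_1\cdots\beta_N$ is the density of the observations at $(y_1,\dots,y_N)$. We always assume that it is positive. For $f\in\mathcal C$, $\pi_Nf$ is then the continuous version of the conditional expectation.

**3)** We call an exponent $p$ *admissible* if

$$p\ge q+2,\qquad \lambda^p|\Lambda^{-1}|\le|\det\Lambda|.\tag{2.2}$$

All large $p$ are admissible. Fix an admissible $p$ and an integer $m>q+3p$. In all the examples of Section 6 one may take

$$\theta=e^{-1/q},\qquad p=6q,\qquad m=20q^2.\tag{2.3}$$

Let $\psi(u)=c\,(1+|u|^2/(p-q))^{-p/2}$ be the Student density on $\mathbb R^q$ with $p-q$ degrees of freedom.

A *tree* with root $z$, target $y$ and depth $L$ starts from one particle of level $0$ at $z$. A particle of level $j\le L$ at position $z'$ acts as follows.

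* It makes $m$ calls $(z',\theta^j)$. It computes the empirical mean $\bar Y$ and the empirical covariance $\hat C$, normalized by $1/m$, of the $Y$-components of the answers. Its *guide* is
$$g=\psi^{\hat C^{1/2}}(y-\bar Y).\tag{2.4}$$
* It has a Poisson number of children, with mean $g/g'$. Here $g'$ is the guide of its parent, and $g'=1$ for the root.
* Each child is placed by a new call. This call is $(z',\theta^j-\theta^{j+1})$ if $j<L$, and $(z',\theta^L)$ if $j=L$.

The matrix $\hat C$ is a.s. invertible, by Theorem 3.3(b). The particles of level $L+1$ are the *leaves*, and $Wf$ denotes the sum of $f$ over their $X$-components. If $n_j$ is the number of particles of level $j$, and if placing the root counts as one call, the tree uses

$$R=(m+1)(n_0+\dots+n_L)+n_{L+1}\tag{2.5}$$

calls.

Given an integer $r\ge2$ and a constant $\ell>0$, we set $L=\lceil\ell\log r\rceil$. The procedure is the following.

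• **Step 0:** $\Psi_0=\mu$.

• **Step $k\ge1$:** Grow independent trees of depth $L$ with target $y_k$ and roots $(x_i,y_{k-1})$, where the $x_i$ are drawn independently from $\Psi_{k-1}$. Stop after the first tree which brings the number of calls in this step to $r$ or more. Let $\Psi_k$ be the empirical probability measure of the $X$-components of all the leaves, or a fixed Dirac mass if there is no leaf.

The approximation of $\pi_Nf$ is $\Psi_Nf$.

## 3 A local limit theorem

In Sections 3 and 4 we assume (H1), we take $f$ with $\|f\|_\gamma\le1$, and we set $\varepsilon_j=\theta^{\alpha\gamma j}$. Constants, including those in $O(\cdot)$, do not depend on the levels, on $L$, on $z$ or on $y$.

For an admissible $p$ and a $C^1$ function $F$ on $\mathbb R^q$, set

$$V(u)=(1+|u|^2)^{-p/2},\qquad \langle F\rangle=\sup_u\frac{|F(u)|+(1+|u|)|\nabla F(u)|}{V(u)} .$$

Note that $\langle V\rangle<\infty$, and that

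$$V(u-x)\le C(1+|x|)^pV(u).\tag{3.1}$$

For the target $y$ we write

$$U_j=S_j^{-1}(y-M_j),\qquad [F]_j=|\det S_j|^{-1}F(U_j),\qquad V_j=[V]_j .$$

Then $V_0\le C$, and

$$[F]_{j+1}=|\det S_j|^{-1}F^{A_j}(U_j-\zeta_j).\tag{3.2}$$

Since $\zeta_j=\xi_j-A_j\xi_{j+1}$, all conditional moments of $\zeta_j$ are bounded. Hence (3.1) gives

$$E_jV_{j+1}^n\le C_nV_j^n\qquad\text{for all }n.\tag{3.3}$$

Replacing $(A_j,\zeta_j)$ by $(\Lambda,\eta_j)$ in (3.2) leads to the operator $TF=F^\Lambda*\phi_{I-\Lambda\Lambda^*}$. It satisfies $T\phi=\phi$.

**Lemma 3.1** *For all $n\ge0$ we have $\langle T^nF\rangle\le C\langle F\rangle$ and $|T^nF-\phi\int F|\le C\lambda^n\langle F\rangle V$.*

**Proof.** We may assume $\langle F\rangle=1$ and $n\ge1$. We have $T^nF=F_n*\phi_{\Sigma_n}$, where $F_n=F^{\Lambda^n}$ and $\Sigma_n=I-\Lambda^n\Lambda^{*n}$. The matrix $\Sigma_n$ lies between $(1-\lambda^2)I$ and $I$. Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$.

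We have $|\Lambda^{-n}u|\ge\lambda^{-n}|u|$, and (2.2) implies $\lambda^p\le\lambda|\det\Lambda|$. So for $|u|\ge1$,

$$|F_n(u)|\le\frac{C\lambda^{np}}{|\det\Lambda|^n|u|^{p}}\le\frac{C\lambda^n}{|u|^p},\qquad |\nabla F_n(u)|\le\frac{C|\Lambda^{-1}|^n\lambda^{n(p+1)}}{|\det\Lambda|^n|u|^{p+1}}\le\frac{C\lambda^n}{|u|^{p+1}} .$$

Thus $\langle(1-\chi)F_n\rangle\le C\lambda^n$. By (3.1), with exponents $p$ and $p+1$, this bound is preserved under convolution with $\phi_{\Sigma_n}$.

The function $\chi F_n$ is supported in $\{|u|\le2\}$. Since $p\ge q+2$, it satisfies

$$\int|\chi F_n|\le C,\qquad \int|u|\,|\chi F_n|\le C\lambda^n,\qquad \int\chi F_n=\int F+O(\lambda^n).$$

For $|x|\le2$ we have $\langle\phi_{\Sigma_n}(\cdot-x)\rangle\le C$ and $|\phi_{\Sigma_n}(\cdot-x)-\phi|\le C(|x|+\lambda^{2n})V$. Integrating these two bounds against $\chi F_n(x)dx$ finishes the proof. $\square$

**Lemma 3.2** *We have*

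$$\big|E_j\big(f(X^{j+1})[F]_{j+1}\big)-f(X^j)[TF]_j\big|\le C\varepsilon_j\langle F\rangle V_j,\tag{3.4}$$

*and for $j\le k$,*

$$E_jV_k\le CV_j,\tag{3.5}$$

$$\Big|E_j\big(f(X^k)[F]_k\big)-f(X^j)[\phi]_j\int F\Big|\le C(\varepsilon_j+\lambda^{k-j})\langle F\rangle V_j .\tag{3.6}$$

*When $F=\phi$, the term $\lambda^{k-j}$ can be omitted.*

**Proof.** 1) Let $\langle F\rangle=1$. If $A$ and $A^{-1}$ are bounded, then

$$|F^A(u-\zeta)-F^\Lambda(u-\eta)|\le C\big(|A-\Lambda|+|\zeta-\eta|\big)(1+|\zeta|+|\eta|)^pV(u).\tag{3.7}$$

Indeed, if $|A-\Lambda|>1/(2|\Lambda^{-1}|)$, we bound the two terms separately by (3.1). Otherwise the matrices $S$ on the segment from $A$ to $\Lambda$ have bounded inverses. The derivatives of $F^S(x)$ in $S$ and in $x$ are then at most $CV(x)$, and (3.7) follows from the mean value theorem and (3.1).

By (3.2), (3.7), (H1-b) and the Cauchy-Schwarz inequality, $|E_j[F]_{j+1}-[TF]_j|\le C\theta^{\alpha j}V_j$. By (H1-c) we have $E_j|f(X^{j+1})-f(X^j)|^2\le C\varepsilon_j^2$. Together with (3.3), this gives (3.4).

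2) Apply (3.4) at level $i$ to the function $T^{k-i-1}F$, and sum over $i$. By Lemma 3.1,

$$\big|E_j\big(f(X^k)[F]_k\big)-f(X^j)[T^{k-j}F]_j\big|\le C\langle F\rangle\sum_{i=j}^{k-1}\varepsilon_i\,E_jV_i .\tag{3.8}$$

For $f=1$ and $F=V$ this yields $E_jV_k\le CV_j+C\sum_{i=j}^{k-1}\varepsilon_iE_jV_i$. Since $\sum\varepsilon_i<\infty$, the discrete Gronwall lemma gives (3.5). The right side of (3.8) is therefore at most $C\varepsilon_j\langle F\rangle V_j$. We conclude by Lemma 3.1, or by $T\phi=\phi$. $\square$

**Theorem 3.3** *Assume (H1).*

*a) There is a bounded kernel $H$ such that $P_1(z;dx,dy)=H(z,y;dx)dy$ and*

$$\Big|E_z\big(f(X^k)[F]_k\big)-Hf(z,y)\int F\Big|\le C\langle F\rangle\,\varepsilon_k^{1/2}.\tag{3.9}$$

*b) Given $Z^j$, the variable $\xi_j$ has a density $D_j$, and $|D_j(u)-\phi(u)|\le C_n\theta^{\alpha j}(1+|u|)^{-n}$ for all $n$.*

*c) If (H2) also holds, then $Hf$ is Hölder in $(z,y)$ for every $f\in\mathcal C$.*

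**Proof.** a) Define finite measures on $E$ by $\nu_kf=E_z(f(X^k)[\phi]_k)$. By Lemma 3.2, their masses are bounded and

$$|\nu_kf-\nu_jf|\le C\varepsilon_j\qquad(j\le k).\tag{3.10}$$

Taking $\gamma=1$, we see that $(\nu_k)$ is a Cauchy sequence for the bounded Lipschitz distance. This distance is complete on the finite positive measures on $E$. We define $H(z,y;\cdot)$ as the limit. Now (3.9) follows from (3.5), (3.6) and (3.10) with $j=\lfloor k/2\rfloor$, because $\lambda\le\theta^{\alpha\gamma}$.

Let $\chi$ be continuous with compact support, and let $\xi$ be an independent standard Gaussian vector. Then

$$\int\chi(y)\,\nu_kf\,dy=E_z\big(f(X^k)\chi(M_k+S_k\xi)\big).$$

By (H1-a) and (H1-c), $(X^k,M_k+S_k\xi)\to(X_1,Y_1)$ in probability. Since (3.10) is uniform in $y$, we obtain $\int\chi(y)Hf(z,y)dy=E_z(f(X_1)\chi(Y_1))$.

b) The same argument, given $Z^j$, shows that $\lim_kE_j[\phi]_k$ is the conditional density of $Y_1$ at $y$. By (3.6), it differs from $[\phi]_j$ by at most $C\theta^{\alpha j}V_j$. This holds for every admissible exponent, which proves the claim.

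c) Since $|S_j^{-1}|\le C^{j+1}$, the function $\nu_jf$ is Lipschitz in $y$ with a constant which grows at most geometrically in $j$. It is within $C\varepsilon_j$ of $Hf$. Hence $Hf$ is Hölder in $y$, with some exponent $\gamma'$, uniformly in $z$.

Suppose now that $\|f\|_1\le1$, and let $0<u\le1$. The convolution of $Hf(z,\cdot)$ with $\phi_{u^2}$ is within $Cu^{\gamma'}$ of $Hf$. It equals $E_z(f(X_1)\phi_{u^2}(y-Y_1))$, which by (H2) is Lipschitz in $z$ with constant $Cu^{-q-1}$. Optimizing in $u$, we see that $H$ maps $\mathcal C_1$ boundedly into a Hölder space.

Finally, $H$ is bounded for the supremum norm, and any $f\in\mathcal C_\gamma$ is within $Cu^\gamma$ of a function whose $\mathcal C_1$ norm is at most $C/u$. A second optimization in $u$ gives the result. $\square$

## 4 The moments of one tree

We attach guides $g_0,\dots,g_L$ to a single path of $Z$. Given the path they are independent, and $g_j$ has the law of (2.4) for a particle of level $j$ at $Z^j$. We set $g_{-1}=1$. From now on $E_j$ also conditions on $g_0,\dots,g_{j-1}$, and $\mathcal G_j$ is the $\sigma$-field generated by $(Z^i,g_i)_{i\le j}$.

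For $w=(w_1,\dots,w_m)\in\mathbb R^{mq}$ with empirical mean $\bar w$ and empirical covariance $\hat C$, let

$$G(u;w)=\psi^{\hat C^{1/2}}(u-\bar w).$$

Let $G_+(u)$ and $G_-(u)$ be the expectations of $G(u;w)$ and $1/G(u;w)$ when $w$ is standard Gaussian. Clearly $\int G_+=1$.

**Lemma 4.1** *We have $\langle G_+\rangle<\infty$. The function $G_-$ is $C^1$, and it has polynomial growth, as does its gradient. Moreover*

$$E_jg_j^{\,n}\le CV_j^{\,n}\qquad(n=-2,-1,1,2,3),\tag{4.1}$$

$$E_jg_j=[G_+]_j+O(\theta^{\alpha j}V_j),\qquad E_j(1/g_j)=|\det S_j|\,G_-(U_j)+O(\theta^{\alpha j}/V_j).\tag{4.2}$$

**Proof.** Since $\psi$ is radial, $g_j=|\det S_j|^{-1}G(U_j;w)$, where the $w_i$ are conditionally independent with density $D_j$. By Theorem 3.3(b), the density of $w$ differs from the standard Gaussian density by at most $C_n\theta^{\alpha j}(1+|w|)^{-n}$, for every $n$.

Let $\tau$ be the smallest eigenvalue of $\hat C^{1/2}$, and let $Q=|\hat C^{-1/2}(u-\bar w)|$. Since $|\bar w|$ and $|\hat C^{1/2}|$ are at most $|w|$,

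$$\frac{1+|u|}{1+|w|}\le1+Q\le(1+\tau^{-1})(1+|w|)(1+|u|).$$

Now $G$ is comparable to $(\det\hat C)^{-1/2}(1+Q)^{-p}$, and $|\nabla_u\log G|\le C\tau^{-1}(1+Q)^{-1}$. Therefore

$$\frac GV\le C\tau^{-q}(1+|w|)^p,\qquad \frac VG\le C(1+\tau^{-1})^p(1+|w|)^{p+q},\qquad (1+|u|)|\nabla_u\log G|\le C\,\frac{1+|w|}\tau .$$

All the claims follow if $\int(1+\tau^{-1})^{3p}(1+|w|)^{-n}dw<\infty$ for $n$ large. Since $\tau$ is homogeneous in $w$, it is enough that $\tau^{-3p}$ be locally integrable.

We have $\tau^{-1}\le|w|^{q-1}(\det\hat C)^{-1/2}$. For Gaussian $w$, $\det(m\hat C)$ is a product of independent $\chi^2$ variables with $m-1,\dots,m-q$ degrees of freedom. Its moment of order $-3p/2$ is finite because $m-q>3p$. This gives the local integrability. $\square$

We can now define the constant which will appear in the variance:

$$v=\int F_*,\qquad\text{where}\quad F_*=|\det\Lambda|^{-1}\,T(\phi^2)\,G_- .\tag{4.3}$$

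It depends only on $q$, $\Lambda$, $p$ and $m$. Since $T(\phi^2)$ is a Gaussian function, $\langle F_*\rangle<\infty$.

**Proposition 4.2** *For a tree with root $z$, target $y$ and depth $L\ge1$, and with $Hf=Hf(z,y)$,*

$$E(Wf)=Hf+O(\varepsilon_L^{1/2}),\qquad E\big((Wf)^2\big)=Lv\,H(f^2)+O(1),\qquad E|Wf|^3\le CL^2,\tag{4.4}$$

$$E(R)=(m+1)L\,H1+O(1),\qquad E(R^2)\le CL^3.\tag{4.5}$$

**Proof.** 1) Consider a particle of level $j$ with position $Z^j$, guide $g_j$ and parent's guide $g_{j-1}$. Let $u_j^{(n)}$ be $g_{j-1}$ times the $n$-th moment of the sum of $f$ over the leaves descending from it. Set $u^{(n)}_{L+1}=g_Lf(X_1)^n$.

This sum is compound Poisson, so its $n$-th cumulant is $E(u_{j+1}^{(n)}|\mathcal G_j)/g_{j-1}$. With $h_j=u_j^{(1)}$ we obtain

$$h_j=E\big(g_Lf(X_1)|\mathcal G_j\big),\qquad u_j^{(2)}=E\Big(g_Lf(X_1)^2+\sum_{i=j}^L\frac{h_i^2}{g_{i-1}}\,\Big|\,\mathcal G_j\Big),\tag{4.6}$$

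and for $f=1$,

$$u_j^{(3)}\le E\big(u^{(3)}_{j+1}|\mathcal G_j\big)+3h_ju_j^{(2)}/g_{j-1}.\tag{4.7}$$

For $f=1$ these relations hold in $[0,\infty]$. The bounds below show that all terms are finite, which justifies (4.6) for general $f$.

2) The variables $g_L$ and $X_1$ are independent given $Z^L$. By (4.2) and (H1-c),

$$E_L\big(g_Lf(X_1)\big)=f(X^L)[G_+]_L+O(\varepsilon_LV_L).$$

With (3.5) and (3.9), this gives the first part of (4.4). With (3.6), and $\delta_j=\varepsilon_j+\lambda^{L-j}$, it gives

$$h_j=f(X^j)[\phi]_j+O(\delta_jV_j)\qquad(j<L).\tag{4.8}$$

In particular $|h_j|\le CV_j$ for $j<L$, while $|h_L|\le g_L$.

For $1\le j\le L$, the variables $h_j$ and $g_{j-1}$ are independent given $Z^{j-1}$. So (3.3) and (4.1) give

$$E_{j-1}h_j^2\le CV_{j-1}^2,\qquad E_{j-1}(h_j^2/g_{j-1})\le CV_{j-1}.\tag{4.9}$$

3) Let $1\le j<L$. By (4.8),

$$h_j^2=|\det S_{j-1}|^{-1}\,|\det A_{j-1}|^{-1}f(X^j)^2[\phi^2]_j+O(\delta_jV_j^2).$$

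We replace $\det A_{j-1}$ by $\det\Lambda$, using (H1-b) and (3.3). We then apply (3.4) to $f^2$ and $\phi^2$, with the exponent $2p$. This yields

$$E_{j-1}h_j^2=|\det S_{j-1}|^{-1}|\det\Lambda|^{-1}f(X^{j-1})^2[T(\phi^2)]_{j-1}+O(\delta_jV_{j-1}^2).$$

Multiplying by the second formula of (4.2), we get

$$E_{j-1}(h_j^2/g_{j-1})=f(X^{j-1})^2[F_*]_{j-1}+O(\delta_jV_{j-1}).$$

By (3.5) and (3.9), it follows that $E(h_j^2/g_{j-1})=vH(f^2)+O(\delta_j+\varepsilon_j^{1/2})$. The sum of these errors over $j$ is bounded. The three remaining terms of $E(u_0^{(2)})$ are bounded as well. This proves the second part of (4.4).

4) For the third moment it is enough to take $f=1$. For $j<L$, (4.6), (4.9) and (3.5) give

$$u_j^{(2)}\le CV_j\Big(\frac{V_j}{g_{j-1}}+\frac{V_j}{g_j}+L\Big).$$

By (4.1), (3.3) and (3.5), we deduce that

$$E\Big(\frac{h_ju_j^{(2)}}{g_{j-1}}\Big)\le C\,E\Big(\frac{V_j^3}{g_{j-1}^2}+L\frac{V_j^2}{g_{j-1}}\Big)\le CL .$$

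For $j=L$ the left side equals $E(g_L^2/g_{L-1}+g_L^3/g_{L-1}^2)$, which is bounded for the same reasons. Summing (4.7) over $j$ gives the bound $CL^2$.

5) The variable $n_{j+1}$ has the law of $W1$ for a tree of depth $j$. Hence $E(n_{j+1})=H1+O(\theta^{\alpha j/2})$ and $E(n_{j+1}^2)\le C(j+1)$. Then (4.5) follows from (2.5) and Minkowski's inequality. $\square$

## 5 Rate of convergence and Central Limit Theorem

Let $f\in\mathcal C$. By Theorem 3.3(c), under (H1) and (H2) there is $\gamma>0$ such that

$$H_{k,N}f\in\mathcal C_\gamma,\qquad H_{k,l}1\in\mathcal C_\gamma\qquad(1\le k\le l\le N).\tag{5.1}$$

We set

$$f_k=\frac{H_{k,N}(f-\pi_Nf)}{\beta_{k+1}\cdots\beta_N},\qquad \Gamma_Nf=\sum_{k=1}^N\pi_k(f_k^2).\tag{5.2}$$

Note that $\pi_kf_k=0$ and $H_kf_k=\beta_kf_{k-1}$.

The number $\Gamma_Nf$ is the asymptotic variance of the fully adapted particle filter, which draws its particles independently from the exact Bayes update of the previous empirical measure (see [13]). In the variance obtained in [6] for Case C, the $k$-th term carries an additional factor $1/\beta_k$.

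**Theorem 5.1** *Assume (H1) and (H2). Let $f\in\mathcal C$, let $\gamma$ satisfy (5.1), and let $\ell\ge1/(\alpha\gamma\log(1/\theta))$.*

*a) The expected total number of calls is at most $N(r+C\log^3r)$, and*

$$E|\Psi_Nf-\pi_Nf|\le C\,\frac{\log r}{\sqrt r}.\tag{5.3}$$

*The constant depends only on $N$, $q$, $\gamma$, the parameters of the procedure, the constants in (H1), the norms in (5.1), and a lower bound for the $\beta_k$.*

*b) As $r\to\infty$, the variables $\frac{\sqrt r}{\log r}(\Psi_Nf-\pi_Nf)$ converge in law to a centered Gaussian variable with variance*

$$(m+1)\,v\,\ell^2\;\Gamma_Nf .\tag{5.4}$$

**Proof.** 1) We may assume that $r$ is large. Fix $k$, and let $P'$ and $E'$ denote conditioning on Steps $0,\dots,k-1$. Under $P'$ the trees $(W_i,R_i)$ of Step $k$ are i.i.d. Their moments are given by Proposition 4.2, with $\Psi_{k-1}H_k$ in place of $H$. Set

$$\nu=\min\{i:R_1+\dots+R_i\ge r\},\quad a_k=E'(W_11),\quad \Phi_kF=\frac{E'(W_1F)}{a_k},\quad n=\Big\lfloor\frac r{E'R_1}\Big\rfloor .$$

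Lorden's inequality [14] states that the mean overshoot of a random walk with positive steps $R_i$ is at most $E(R_1^2)/E(R_1)$. Hence

$$E'(\nu)\,E'(R_1)=E'(R_1+\dots+R_\nu)\le r+CL^3.\tag{5.5}$$

This proves the bound on the number of calls.

2) Let $\Omega_k=\{\Psi_{k-1}H_k1\ge\beta_k/2\}$. On this event $a_k\ge\beta_k/4$, and $E'R_1$ is of exact order $L$. So $n$ is of exact order $r/L$, and $E'\nu\le Cn$ by (5.5). For fixed $\delta\in(0,1)$, Chebyshev's inequality and (4.5) give, on $\Omega_k$,

$$P'(|\nu-n|>\delta n)\le C_\delta\,nL^3/r^2\le C_\delta L^2/r .\tag{5.6}$$

The sum $\sum_{i\le n/2}W_i1$ has mean at least $2cn$, for some $c>0$, and variance at most $CnL$. Together with (5.6), this gives

$$P'\Big(\sum_{i\le\nu}W_i1<cn\Big)\le CL^2/r .\tag{5.7}$$

Let $F\in\mathcal C_{\gamma'}$ for some $\gamma'$. If there is at least one leaf,

$$\Psi_kF-\Phi_kF=\sum_{i\le\nu}W_i(F-\Phi_kF)\Big/\sum_{i\le\nu}W_i1 .\tag{5.8}$$

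The terms of the numerator are centered, and $\nu\le r$ is a stopping time. By Wald's identity, the second moment of the numerator is at most $CnL$. In view of (5.7), we get $E'|\Psi_kF-\Phi_kF|\le CL/\sqrt r$ on $\Omega_k$.

By (4.4) we also have

$$a_k(\Phi_kF-\pi_kF)=(\Psi_{k-1}-\pi_{k-1})H_k(F-\pi_kF)+O(\theta^{\alpha\gamma'L/2}).\tag{5.9}$$

Bounding $P(\Omega_k^c)$ by Markov's inequality, we arrive at

$$E|\Psi_kF-\pi_kF|\le C\Big(\frac L{\sqrt r}+\theta^{\alpha\gamma'L/2}+E|(\Psi_{k-1}-\pi_{k-1})H_kF|+E|(\Psi_{k-1}-\pi_{k-1})H_k1|\Big).\tag{5.10}$$

Recall that $\Psi_0=\pi_0$ and that $H_k$ preserves $\mathcal C$. By induction on $k$, $\Psi_kF\to\pi_kF$ in probability for every $F\in\mathcal C$.

If we iterate (5.10) starting from $k=N$ and $F=f$, only the functions in (5.1) occur. We may then take $\gamma'=\gamma$, and $\theta^{\alpha\gamma L/2}\le r^{-1/2}$ by the choice of $\ell$. This proves (5.3).

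3) By the consistency just proved and Proposition 4.2, we have $P(\Omega_k)\to1$ and, in probability,

$$a_k\to\beta_k,\qquad \Phi_kf_k\to0,\qquad \frac{nL}r\to\frac1{(m+1)\beta_k},\qquad \frac1LE'\big((W_1(f_k-\Phi_kf_k))^2\big)\to v\beta_k\,\pi_k(f_k^2).$$

By (4.4), the sum of the third absolute moments of the terms of

$$(nL)^{-1/2}\sum_{i\le n}W_i(f_k-\Phi_kf_k)$$

is at most $C(L/n)^{1/2}$, which tends to $0$. By Lyapunov's theorem, the conditional law of this sum converges in probability to $\mathcal N(0,v\beta_k\pi_k(f_k^2))$.

We may replace the upper limit $n$ by $\nu$. Indeed, by Kolmogorov's inequality, the conditional probability that $|\nu-n|\le\delta n$ and that the replacement changes the normalized sum by more than $\delta^{1/3}$ is at most $C\delta^{1/3}$. We then use (5.6).

Likewise $n^{-1}\sum_{i\le\nu}W_i1\to\beta_k$ in probability, by (5.6), Chebyshev's inequality and monotonicity. So by (5.8), the conditional law of

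$$\Delta_k=\frac{\sqrt r}L(\Psi_kf_k-\Phi_kf_k)$$

converges in probability to $\mathcal N(0,(m+1)v\,\pi_k(f_k^2))$. By successive conditioning in the characteristic function, $(\Delta_1,\dots,\Delta_N)$ converges in law to a vector of independent Gaussian variables.

4) By (5.9),

$$\frac{\sqrt r}L\Psi_kf_k=\Delta_k+\frac{\beta_k}{a_k}\,\frac{\sqrt r}L\Psi_{k-1}f_{k-1}+O\Big(\frac1{a_kL}\Big),\qquad \Psi_0f_0=0 .$$

By induction, $\frac{\sqrt r}L\Psi_kf_k-(\Delta_1+\dots+\Delta_k)\to0$ in probability. Since $\Psi_Nf_N=\Psi_Nf-\pi_Nf$ and $L/\log r\to\ell$, we obtain (b). $\square$

## 6 Cases A, B and C

**1)** We begin with Case C, in a form more general than (1.1) and (1.3).

**(C)** $X$ takes its values in a separable Hilbert space, with the distance $|x-x'|\wedge1$, and

$$dX_t=a(Z_t)dt+b(Z_t)dW_t+\int k(Z_{t-},e)\,\tilde{\mathfrak p}(dt,de),\qquad dY_t=a'(Z_t)dt+b'(Z_t)dW_t .$$

Here $W$ is a Wiener process, possibly cylindrical, and $\tilde{\mathfrak p}$ is an independent compensated Poisson measure. The coefficients are bounded and Lipschitz: $b$ and $b'$ in Hilbert-Schmidt norm, and $k$ in $\mathbb L^2$ of the jump intensity. The matrix $b'b'^*$ is uniformly elliptic.

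**(A)** We have (1.1) with $a$ and $b$ bounded and Lipschitz, and $Y_t=Y_0+h(X_t)-h(X_0)$. The derivatives of $h$ of orders $1$, $2$ and $3$ are bounded, and $\nabla h\,bb^*\nabla h^*$ is uniformly elliptic. When $h(X_0)$ is known, this is the observation of $h(X_k)$ without noise.

**(B)** We have (1.1) and (1.2), with $W'$ independent of $W$, and with $a$ and $b$ bounded and Lipschitz. The derivatives of $h$ of orders $1$ and $2$ are bounded. The matrix $\sigma$ is arbitrary, and there is $c>0$ such that $|b^*\nabla h^*e|\ge c|e|$ for all $e\in\ker\sigma^*$. For $\sigma=0$ this is the observation of an integrated diffusion.

**Proposition 6.1** *Under (A), (B) or (C), Hypotheses (H1) and (H2) hold with $\alpha=1/2$, and the parameters (2.3) are allowed. Hence Theorem 5.1 applies. Under (A) or (C) we have $\Lambda=\sqrt\theta\,I$.*

**Proof.** By Itô's formula, (A) is a special case of (C). In all cases, (H1-c) follows from the boundedness of the coefficients of $X$. Hypothesis (H2) follows from the Lipschitz dependence of the solution on its initial value in $\mathbb L^2$.

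We condition on $Z^j=z=(x,y')$ and shift time so that $Z_0=z$. Set $u=\theta^j$ and $u'=(1-\theta)u$.

1) Under (C), take $M_j=y'$, $S_j=\sqrt u\,(b'b'^*)^{1/2}(z)$ and $\eta_j=S_j^{-1}b'(z)W_{u'}$. Then (H1-a) follows from the Burkholder-Davis-Gundy inequality.

We have $E|Z_t-z|^2\le Ct$, so that $E|Y_{u'}-y'-b'(z)W_{u'}|^2\le Cu^2$. The function $(b'b'^*)^{1/2}$ is Lipschitz, by uniform ellipticity. These two facts give (H1-b).

2) Under (B), write $\mathbb R^q=\mathrm{Im}\,\sigma\oplus\ker\sigma^*$ and $h=(h_1,h_2)$. Let $c_1$ be the restriction of $\sigma\sigma^*$ to the first space, and let $c_2=\nabla h_2\,bb^*\nabla h_2^*$. Take

$$M_j=y'+uh(x),\qquad S_j=\mathrm{diag}\big((uc_1)^{1/2},\,(u^3c_2(x)/3)^{1/2}\big),\qquad \Lambda=\mathrm{diag}(\theta^{1/2}I,\,\theta^{3/2}I).$$

Integration by parts gives

$$S_j\zeta_j=\sigma W'_{u'}+\int_0^{u'}(u-t)\,dh(X_t),$$

and the same formula with $u$ in place of $u'$ gives $S_j\xi_j$. The Itô coefficients of $h(X_t)$ are bounded, so (H1-a) holds.

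Let $S_j\eta_j$ have the two components $\sigma W'_{u'}$ and $(\nabla h_2\,b)(x)\int_0^{u'}(u-t)dW_t$. Then $\eta_j$ has law $\mathcal N(0,I-\Lambda^2)$. The two components of $S_j(\zeta_j-\eta_j)$ have $\mathbb L^2$ norms $O(u^{3/2})$ and $O(u^2)$. Since $c_2^{1/2}$ is Lipschitz, (H1-b) follows.

3) In all cases, with $p=6q$, we have $\lambda^p|\Lambda^{-1}|\le\theta^{3q-3/2}\le\theta^{3q/2}\le|\det\Lambda|$. Also $20q^2>19q=q+3p$. $\square$

**2)** We now make the variance explicit in the elliptic case.

**Corollary 6.2** *Assume (C), and let $f$ be bounded and Lipschitz. Assume either that $N=1$, or that $Z$ is a finite-dimensional uniformly elliptic diffusion without jumps. Use the parameters (2.3) and $\ell=2q$. Then*

$$\frac{\sqrt r}{\log r}(\Psi_Nf-\pi_Nf)\ \longrightarrow\ \mathcal N(0,\kappa_q\,\Gamma_Nf)\qquad\text{in law},$$

*where $\kappa_q$ depends only on $q$, and $\kappa_q\le Cq^4$ with an absolute constant $C$.*

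**Proof.** 1) Condition (5.1) holds with $\gamma=1$. This is clear if $N=1$. In the second case the transition density satisfies $|\nabla_zp_1(z,z')|\le Ce^{-c|z-z'|^2}$ [11], so each $H_k$ maps bounded functions into $\mathcal C_1$. Theorem 5.1 gives the convergence, with $\kappa_q=4q^2(20q^2+1)v$. Since $v$ is finite for each $q$, it remains to bound it for large $q$.

2) We have $T(\phi^2)=(4\pi)^{-q/2}\phi_{1-\theta/2}$. Therefore

$$v=(4\pi\theta)^{-q/2}E\Big(\frac{(\det\hat C)^{1/2}}{\psi(\hat C^{-1/2}U)}\Big).$$

Here $m\hat C$ is a Wishart matrix with $m-1$ degrees of freedom, and $U$ is independent of it, with law $\mathcal N(0,\varsigma I)$, where $\varsigma=1-\theta/2+1/m$.

By rotation invariance and Bartlett's decomposition, we may write $|\hat C^{-1/2}U|^2=|U|^2/D$ and $\det\hat C=DD'$. The variables $U$, $D$, $D'$ are independent, $mD$ has law $\chi^2_{m-q}$, and $E(D')\le1$. Since $1/\psi(U/\sqrt D)\le\max(1,D^{-3q})/\psi(U)$,

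$$v\le E\big(D^{1/2}+D^{-3q}\big)\cdot(4\pi\theta)^{-q/2}E\big(1/\psi(U)\big).$$

The first factor is bounded, because

$$E(D^{-3q})=\prod_{i=1}^{3q}\frac m{m-q-2i}\le\Big(1-\frac7{20q}\Big)^{-3q}.$$

3) We have $\psi=E(\phi_{1/\Theta})$, where $5q\Theta$ has law $\chi^2_{5q}$. The event $\{|\Theta-1|^2\le1/(2q)\}$ has probability at least $1/5$. By Jensen's inequality conditionally on this event, and a Gaussian integration, the second factor is at most

$$5\sup_{|t-1|^2\le1/(2q)}\big(\theta\,t\,(2-2\varsigma t)\big)^{-q/2}.$$

Both $\theta$ and $2\varsigma$ equal $1+O(1/q)$, and $t(2-t)=1-(t-1)^2$. So the supremum is $(1+O(1/q))^{-q/2}$, which is bounded. $\square$

## 7 Lower bounds on the number of simulated variables

**1)** In this section $N=1$, $q\ge2$ and $d\ge1$, and $s\ge3$ is an integer. Let $\mathcal M_s$ be the set of $C^s$ functions $B$ from $\mathbb R^{d+q}$ into the symmetric $q\times q$ matrices whose derivatives of orders $0,\dots,s$ are bounded by $1/2$. With $B\in\mathcal M_s$ we associate the model

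$$dX_t=dW_t,\qquad dY_t=(I+B(X_t,Y_t))^{1/2}dW'_t,\qquad X_0=0,\quad Y_0=0,\tag{7.1}$$

where $W$ and $W'$ are independent. These models satisfy (C), and also the assumption (C1) of [6]. We write $p_t^B$ for the transition density, and $\pi^Bf$ for the filter given $Y_1=y$.

A *simulation algorithm* knows $f$, $y$ and the class $\mathcal M_s$, but not $B$. It makes calls $(z,t)$, each chosen as a measurable function of the earlier answers and of auxiliary randomness. At a stopping time it returns a number $\hat\pi$. No limit is put on its computations. It has *cost* $r$ if its expected number of calls is at most $r$ for every $B\in\mathcal M_s$.

**Theorem 7.1** *Let $q\ge2$, and let $f$ be bounded, Lipschitz and not constant. There is $c>0$ such that the following holds for all large $r$.*

*a) There is a probability measure $\Pi_r$ on $\mathcal M_s$ such that, for every $|y|\le1$ and every simulation algorithm of cost $r$,*

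$$\int P_B\Big(|\hat\pi-\pi^Bf|\ge c\,\frac{\log r}{\sqrt r}\Big)\,\Pi_r(dB)\ge\frac13 .$$

*b) For every $|y|\le1$ and every simulation algorithm of cost $r$ whose calls all have $t=1$, there is $B\in\mathcal M_s$ such that*

$$P_B\Big(|\hat\pi-\pi^Bf|\ge c\,(r\log^2r)^{-\frac s{2s+2}}\Big)\ge\frac13 .$$

For (a) we change the diffusivity by an amount $\kappa$ in the direction which points to $y$, as in the operator of Gilbarg and Serrin [12]. One call yields information of order at most $\kappa^2$ about this change. The filter, on the other hand, moves by an amount of order $\kappa$ for each dyadic scale around $y$.

We may assume $E(f(X_1))=0$. Fix a smooth $\chi$ with compact support such that $E(\chi(X_1)f(X_1))>0$. Fix also a smooth $\omega:\mathbb R^q\to[0,1]$, equal to $1$ for $|w|\le1/2$ and to $0$ for $|w|\ge1$. Our perturbations have the form

$$B_*(x,w)=\chi(x)A(w-y),\qquad A(0)=0,\tag{7.2}$$

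where $A$ is smooth with compact support and takes symmetric values.

**2)** We need two lemmas. Write $\bar\phi_t=\phi_{5t/4}$ and $S:S'=\mathrm{tr}(SS')$, and let $\nabla^2$ be the Hessian in the last $q$ variables. Set

$$\mathcal D_tB(z,z')=\frac12\int_0^tdu\int\phi_{t-u}(z''-z)\,\big(B(z'')-B(z')\big):\nabla^2\phi_u(z'-z'')\,dz''.$$

Elementary Gaussian bounds give

$$|\mathcal D_tB(z,z')|\le C\int_0^t\frac{du}u\int\bar\phi_{t-u}(z''-z)\bar\phi_u(z'-z'')\,|B(z'')-B(z')|\,e^{-|z''-z'|^2/(20u)}dz''.\tag{7.3}$$

**Lemma 7.2** *Suppose that $B$ and $B'=B+\kappa B_*$ belong to $\mathcal M_s$, and that their $C^1$ norms are at most $\eta$, with $\eta$ small enough. Then for $t\le1$ and $|y|\le1$,*

$$\mathfrak h^2(z,t):=\int\Big(\sqrt{p_t^{B'}(z,z')}-\sqrt{p_t^B(z,z')}\Big)^2dz'\le C\kappa^2\mathcal I(z,t)+C\eta^4,\tag{7.4}$$

$$\pi^{B'}f-\pi^Bf=\kappa\,\mathcal J+O(\eta^2).\tag{7.5}$$

*Here, with $\xi_u$ of law $\mathcal N(-\sqrt u\,y,(1-u)I)$,*

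$$\mathcal I(z,t)=\int\Big(|B_*(z')|+\frac{|\mathcal D_tB_*(z,z')|}{\bar\phi_t(z'-z)}\Big)^2\phi_{5t/2}(z'-z)\,dz',$$

$$\mathcal J=\frac12\int_0^1E\big(\chi(X_{1-u})f(X_1)\big)\;E\big(A(\sqrt u\,\xi_u):(\xi_u\xi_u^*-I)\big)\,\frac{du}u .$$

**Proof.** 1) Let $\tilde p_t^B(z,z')$ be the Gaussian density with covariance $t\,\mathrm{diag}(I,I+B(z'))$, evaluated at $z'-z$. Let

$$K_t(z,z')=\tfrac12\big(B(z)-B(z')\big):\nabla_z^2\,\tilde p^B_t(z,z').$$

The parametrix formula ([11], see also [3, Section 3.1]) states that $p^B=\sum_{n\ge0}\tilde p^B\otimes K^{\otimes n}$, where $\otimes$ is convolution in time and space.

Differentiating the Gaussian density in its covariance, we get for small $\eta$, with the argument $z'-z$ understood,

$$|\tilde p_t^B-\phi_t|\le C\eta\,\bar\phi_t,\qquad |K_t|\le\frac{C\eta}{\sqrt t}\bar\phi_t,\qquad \Big|K_t-\tfrac12\big(B(z)-B(z')\big):\nabla^2\phi_t\Big|\le\frac{C\eta^2}{\sqrt t}\bar\phi_t .$$

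The $n$-th term of the series is therefore at most $C(C\eta)^n\bar\phi_t/\Gamma(1+n/2)$. It follows that

$$p_t^B=\tilde p_t^B+\mathcal D_tB+O(\eta^2)\bar\phi_t,\qquad |p_t^B-\phi_t|\le C_0\eta\,\bar\phi_t .\tag{7.6}$$

2) We have $|\tilde p_t^{B'}-\tilde p_t^B|\le C\kappa|B_*(z')|\bar\phi_t$, and $\mathcal D_t$ is linear. Hence $|p_t^{B'}-p_t^B|\le Q\bar\phi_t$, where

$$Q=C\kappa\big(|B_*(z')|+|\mathcal D_tB_*|/\bar\phi_t\big)+C\eta^2 .$$

Where $2C_0\eta\bar\phi_t\le\phi_t$, we have $p_t^B\ge\phi_t/2$, so the integrand in (7.4) is at most $2Q^2\bar\phi_t^2/\phi_t$. Elsewhere it is at most $Q\bar\phi_t\le C\eta^2Q\,\bar\phi_t^3/\phi_t^2$. Both $\bar\phi_t^2/\phi_t$ and $\bar\phi_t^3/\phi_t^2$ are at most $C\phi_{5t/2}$, and $\eta^2Q\le Q^2+\eta^4$. This proves (7.4).

3) Let $\nu^Bf=\phi(y)^{-1}\int f(x)p_1^B(0,(x,y))dx$. By (7.6), $\nu^B1=1+O(\eta)$ and $\nu^Bf=O(\eta)$. So $\pi^Bf=\nu^Bf+O(\eta^2)$, and similarly for $B'$.

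Since $A(0)=0$, the functions $\tilde p_1^B$ and $\tilde p_1^{B'}$ agree at $z'=(x,y)$. Thus (7.5) holds with

$$\mathcal J=\phi(y)^{-1}\int f(x)\,\mathcal D_1B_*(0,(x,y))\,dx .$$

The stated expression follows from the two identities

$$\phi_{1-u}(w)\phi_u(y-w)=\phi(y)\,\phi_{u(1-u)}(w-(1-u)y),\qquad \nabla^2\phi_u(w)=u^{-1}(ww^*/u-I)\phi_u(w).\qquad\square$$

**Lemma 7.3** *Let $B,B'\in\mathcal M_s$ satisfy $|\pi^{B'}f-\pi^Bf|\ge2\epsilon$. Suppose that $\mathfrak h^2(z,t)\le1/(2000r)$ for every call available to an algorithm of cost $r$. Then*

$$P_B(|\hat\pi-\pi^Bf|\ge\epsilon)+P_{B'}(|\hat\pi-\pi^{B'}f|\ge\epsilon)\ge4/5 .$$

**Proof.** This is Le Cam's two-point argument. Stop the algorithm after $20r$ calls. Under either model, this changes its output with probability at most $1/20$.

By successive conditioning, the Hellinger affinity of the two laws of the stopped record is at least $(1-1/(4000r))^{20r}$. Their total variation distance is therefore at most $1/10$. So the two error probabilities of the stopped algorithm add up to at least $9/10$. $\square$

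**3) Proof of Theorem 7.1.** Below, $\delta>0$ is a small constant. For $z'=(x',y')$ we write $\Delta=|y'-y|$.

1) For (a), set

$$J=\Big\lfloor\frac{\log_2r}{16s}\Big\rfloor,\qquad \rho=2^{-J},\qquad \kappa=\frac\delta{\sqrt r},\qquad \eta=r^{-2/5},\qquad A(w)=\omega(w)\frac{ww^*}{|w|^2+\rho^2}.$$

The derivatives of order $n$ of $A$ are at most $C_n(|w|+\rho)^{-n}$. Hence $\|\kappa B_*\|_{C^s}\le Cr^{-7/16}\le\eta/2$ for $r$ large. Moreover

$$|B_*(z'')-B_*(z')|\le C|z''-z'|+C\min(1,|z''-z'|/\Delta).$$

By (7.3),

$$|\mathcal D_tB_*|\le C\bar\phi_t\int_0^t\Big(\sqrt u+\min\big(1,\sqrt u/\Delta\big)\Big)\frac{du}u\le C\bar\phi_t\,\big(1+\log^+(\sqrt t/\Delta)\big).$$

The $y'$-marginal of $\phi_{5t/2}$ is at most $Ct^{-q/2}$, and the logarithm is locally square integrable. So $\mathcal I(z,t)\le C$ for all $z$ and $t\le1$, uniformly in $\rho$. Since $\eta^4=o(1/r)$, the right side of (7.4) is at most $1/(2000r)$ when $\delta$ is small and $r$ is large.

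2) We have

$$A(\sqrt u\,\xi):(\xi\xi^*-I)=\omega(\sqrt u\,\xi)\,\frac{|\xi|^4-|\xi|^2}{|\xi|^2+\rho^2/u}.$$

For $\xi=\xi_u$, the expectation of this quantity is $O(\min(1,u/\rho^2))$. It tends to $q-1$ when $u\to0$ and $\rho^2/u\to0$, uniformly in $|y|\le1$. Therefore

$$\frac{\mathcal J}{\log(1/\rho)}\ \longrightarrow\ (q-1)\,E\big(\chi(X_1)f(X_1)\big)>0 .$$

By (7.5), there is $c>0$ such that $\epsilon=c\log r/\sqrt r$ satisfies $|\pi^{B+\kappa B_*}f-\pi^Bf|\ge2\epsilon$ whenever $\|B\|_{C^s}\le\eta/2$.

Let $e(B)=P_B(|\hat\pi-\pi^Bf|\ge\epsilon)$ for $B\in\mathcal M_s$, and $e(B)=0$ otherwise. Lemma 7.3 gives

$$e(B)+e(B+\kappa B_*)\ge4/5\qquad\text{if }\ \|B\|_{C^s}\le\eta/2 .\tag{7.7}$$

3) We now construct a random $B$, not depending on $y$, whose law is almost invariant under the addition of $\kappa B_*$.

Let $\Xi_0,\dots,\Xi_J$ be independent random fields on $\mathbb R^q$ with symmetric matrix values. Their entries on and above the diagonal are independent stationary centered Gaussian fields with spectral density $(1+|k|^2)^{-(s+q+1)}$. Their paths are of class $C^s$, and their Cameron-Martin space is the Sobolev space $H^{s+q+1}$. Set

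$$\mathbf B(x,w)=\sqrt{J/r}\ \chi(x)\,\omega(w/4)\sum_{j=0}^J\Xi_j(2^jw).$$

By Fernique's theorem, the $C^s$ norm of $\Xi_j$ on a unit cube has a Gaussian tail. By stationarity and a union bound, with probability tending to $1$ every $\Xi_j$ has $C^s$ norm at most $J$ on the ball of radius $2^{J+2}$. On this event $\|\mathbf B\|_{C^s}\le CJ^{3/2}r^{-7/16}\le\eta/2$.

Consider the partition of unity made of $1-\omega(2w)$, of $\omega(2^jw)-\omega(2^{j+1}w)$ for $1\le j<J$, and of $\omega(2^Jw)$. It gives a decomposition

$$A(w)=\sum_{j=0}^JA^{(j)}(2^jw).$$

The $A^{(j)}$ are supported in the unit ball, and their derivatives of each order are bounded uniformly in $j$ and $J$.

Adding $\kappa B_*$ to $\mathbf B$ amounts to adding $\delta J^{-1/2}A^{(j)}(\cdot-2^jy)$ to each $\Xi_j$. The Cameron-Martin norm of this whole shift is at most $C\delta$. So the laws of $\mathbf B$ and $\mathbf B+\kappa B_*$ are within $C\delta$ in total variation. Taking expectations in (7.7), we get

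$$2E\big(e(\mathbf B)\big)+C\delta\ge\tfrac45-o(1).$$

Hence $E(e(\mathbf B))\ge1/3$ if $\delta$ is small and $r$ is large. We take for $\Pi_r$ the law of $\mathbf B$ conditioned on $\mathbf B\in\mathcal M_s$. This proves (a).

4) For (b), take $B=0$ and

$$\rho=(r\log^2r)^{-\frac1{2s+2}},\qquad \kappa=\delta\rho^s,\qquad A(w)=\rho^{-2}\omega(w/\rho)\big(ww^*-|w|^2I/q\big).$$

Then $\kappa B_*\in\mathcal M_s$ if $\delta$ is small. Lemma 7.2 applies with $\eta=C\kappa/\rho$, and $\eta^2\le C\kappa\rho$ because $s\ge3$. We have

$$A(\sqrt u\,\xi):(\xi\xi^*-I)=(1-1/q)\,\frac u{\rho^2}\,\omega(\sqrt u\,\xi/\rho)\,|\xi|^4 .$$

After the substitution $u=\rho^2u'$, the integrand of $\mathcal J$ is at most $C\min(1,u'^{-2})$ in absolute value. By dominated convergence, $\mathcal J$ tends to a positive constant, uniformly in $|y|\le1$. So the two filters differ by at least a positive multiple of $\rho^s$.

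It remains to bound $\mathcal I(z,1)$. If $\Delta\le2\rho$, we use $|B_*(z'')-B_*(z')|\le C\min(1,|z''-z'|/\rho)$ in (7.3). This gives $|\mathcal D_1B_*|\le C\bar\phi_1\log(1/\rho)$.

If $\Delta>2\rho$, then $B_*(z')=0$. Also $B_*(z'')=0$ unless the $Y$-component of $z''$ is within $\rho$ of $y$, and in that case $|z''-z'|\ge\Delta/2$. This set has probability at most $C\rho/\sqrt{u(1-u)}$ under the Gaussian density $\bar\phi_{1-u}\bar\phi_u/\bar\phi_1$. Hence

$$|\mathcal D_1B_*|\le C\rho\,\bar\phi_1\int_0^1u^{-3/2}(1-u)^{-1/2}e^{-\Delta^2/(80u)}du\le C\,\frac\rho\Delta\,\bar\phi_1 .$$

Since $q\ge2$, these two bounds give $\mathcal I(z,1)\le C\rho^2\log^2(1/\rho)$. Therefore

$$\mathfrak h^2(z,1)\le C\delta^2\rho^{2s+2}\log^2(1/\rho)\le C\delta^2/r,$$

and Lemma 7.3 proves (b). $\square$

**Corollary 7.4** *Under the assumptions of Theorem 7.1, there are $0<c<C$ such that, for all $|y|\le1$ and all large $r$,*

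$$c\,\frac{\log r}{\sqrt r}\ \le\ \inf\ \sup_{B\in\mathcal M_s}E_B|\hat\pi-\pi^Bf|\ \le\ C\,\frac{\log r}{\sqrt r},$$

*where the infimum is over all simulation algorithms of cost $r$.*

**Proof.** The lower bound is Theorem 7.1(a). For the upper bound, run the procedure of Corollary 6.2 with budget $\lfloor r/2\rfloor$. The constants in (H1) are uniform over $\mathcal M_s$. The generator of (7.1) can be written in divergence form with a bounded drift, so Aronson's Gaussian lower bound [1] shows that $\beta_1$ is bounded below, uniformly in $B$ and $|y|\le1$. Theorem 5.1(a) then applies with a uniform constant. $\square$

**Remarks:** 1) The measure $\Pi_r$ does not depend on $y$, and the density of $Y_1$ is bounded below on the unit ball. So the lower bound in Corollary 7.4 remains true when the observation is drawn from the model. The logarithm is not caused by exceptional data.

2) For $q\ge2$, no simulation algorithm of finite cost can return an exact sample from the filter for all $B\in\mathcal M_s$. Nor can it return an unbiased estimate of $\pi^Bf$ with variance bounded over $\mathcal M_s$. In either case, averaging independent runs would give the rate $r^{-1/2}$.

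3) Theorem 7.1(a) remains true if the algorithm may also call one step of the Euler scheme. Such a call returns a Gaussian vector whose covariances under $B$ and $B+\kappa B_*$ differ by a factor $I+O(\kappa)$, so that $\mathfrak h^2\le C\kappa^2$. Our upper bound, in contrast, assumes exact simulation.

4) We have no lower bound with a logarithm for $q=1$, where the factor $q-1$ in the proof vanishes. The bound $Cq^4$ of Corollary 6.2 concerns the limiting variance only. We make no claim about the dependence on $q$ or $N$ of the constant in (5.3).
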